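# On the sharp stability exponents of an inverse boundary problem for mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse boundary problem of Liu and Zhang, in which the local running cost $F(x,m)$ of a quadratic mean field game in dimension $n$, normalised by $F(x,1)=0$, is recovered from the space-time boundary data of an interior subdomain. The costs are bounded in $C^\alpha$ in the state, $0<\alpha<1$, and in $C^s$ in the density, $s\ge1$. The initial densities take values in a fixed bounded range. For zero terminal cost, any $K$ initial densities chosen in advance and noise level $\delta$ in the supremum norm, we prove that the worst-case error is at least a constant times
$$\delta^{\frac{\alpha}{\alpha+2}}+\big(K^{-2/n}\delta\big)^{\theta},\qquad \frac1\theta=1+\frac2\alpha+\frac2{ns}.$$
We construct discontinuous densities that attain this bound up to a factor $\delta^{-o(1)}$, for a-priori bounded equilibria and on compact subintervals of the open range. Only the initial value function is used. In particular, one initial distribution determines a non-analytic cost in the subdomain over that range. In contrast, for zero terminal cost no finite family of continuous densities gives Hölder stability, even for costs holomorphic in the density.

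## 1. Introduction

### 1.1. Problem setup and background

Mean field games (MFGs) were introduced by Huang, Malhamé and Caines [5] and by Lasry and Lions [13] to describe Nash equilibria of a continuum of identical agents. The agents interact through a running cost, which usually has to be inferred from observed equilibria. We ask how accurately this can be done with a given number of experiments.

Let $\Omega'\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain with $|\Omega'|=1$, and let $T>0$. The value function $u$ and the population density $m$ satisfy
$$
\begin{cases}
-\partial_tu-\Delta u+\frac12|\nabla u|^2=F(x,m(x,t)) &\text{in }\Omega'\times(0,T),\\
\partial_tm-\Delta m-\operatorname{div}(m\nabla u)=0&\text{in }\Omega'\times(0,T),\\
\partial_\nu u=\partial_\nu m=0&\text{on }\partial\Omega'\times(0,T),\\
u(x,T)=G(x,m(\cdot,T)),\quad m(x,0)=m_0(x)&\text{in }\Omega'.
\end{cases}\tag{1.1}
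$$
Here $F$ is the running cost, $G$ is the terminal cost, and $m_0$ belongs to the set $\mathcal O$ of probability densities on $\Omega'$.

Let $\Omega\subset\Omega'$ be a compact subdomain with smooth boundary, and put $Q=\Omega\times[0,T]$ and $\Sigma=\partial\Omega\times[0,T]$. Liu and Zhang [17] introduced the measurement map
$$\mathcal N_F(m_0):=(u,m)\big|_{\partial Q}$$
and, for a set $\mathcal H\subset\mathcal O$ of initial distributions, the inverse problem
$$\{\mathcal N_F(m_0):m_0\in\mathcal H\}\longrightarrow F.\tag{1.2}$$
Their main theorem states that (1.2) has a unique solution in $\Omega\times\mathbb R$ when $\mathcal H=\mathcal O\cap C^{2+\alpha}$. It assumes, among other things, that $F$ is $C^\alpha$ in $x$, holomorphic in the density and zero at density $1$.

That theorem leaves open how small $\mathcal H$ can be and what accuracy is possible. We show that $\mathcal H$ can be a single density. We also find the best worst-case error as a function of the size of $\mathcal H$ and the noise level, up to a subpolynomial factor. Finally, we show that finitely many of the densities used in [17] never give a Hölder rate.

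### 1.2. Technical developments and discussion

The closest earlier results fall into two groups. In the first, $F(x,m)$ is recovered from infinitely many experiments by high-order linearisation. This approach began with Liu, Mou and Zhang [16] and was adapted to the probability constraint in [17, 18, 19]. See also [14], which contains some results for non-analytic costs, and [22] for costs independent of $x$. In the second group, Carleman estimates give Hölder or Lipschitz stability from one experiment, but the unknown is a coefficient depending on $x$ only [6, 9, 10]. Surveys are given in [15, 21].

The situation for scalar reaction-diffusion equations is similar. A general nonlinearity is recovered from infinitely many experiments in [8], and a nonlinearity $f(u)$ from one snapshot in [7]. We know of no earlier estimate, from above or below, for the error in (1.2) in terms of the number of experiments.

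The difficulty is that $F$ depends on $n+1$ variables, whereas one experiment gives functions of $n$ variables. Our construction stores the missing variable in the small scales of $m_0$. Suppose that near $x_0$ the density $m_0$ is a fine laminate of the two values $z\pm a$. We show that $u(\cdot,0)$ then records the Haar coefficient of $F(x_0,\cdot)$ on $[z-a,z+a]$. We therefore fill $\Omega$ with laminates for all dyadic intervals and at a sequence of scales.

Finer laminates must be cut into coarser ones. We compensate each insertion so that the heat flow erases it very quickly, and this compensation also enforces the probability constraint. Packing infinitely many probes into one input is an idea known from other inverse problems; see for instance [4].

The lower bounds concern the full data $\mathcal N_F$, including the lateral part. Counting arguments for instability go back to Mandache [20]. We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [1], to find two costs whose equilibria agree on a grid. For the lateral data we iterate a small interior gain of regularity, an idea of Koch, Rüland and Salo [11]. Throughout we use the Hopf–Cole form of (1.1), for which see [3].

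Section 2 states the results and Section 3 treats the forward problem. Section 4 contains the main estimates and the construction. The theorems are proved in Section 5.

## 2. Preliminaries and statement of main results

### 2.1. Notations and basic setting

Fix numbers
$$0\le\lambda<1<\Lambda,\qquad 0<\alpha<1,\qquad s\ge1,\qquad M>0,\qquad R\ge5\Lambda,$$
and a compact interval $I\subset(\lambda,\Lambda)$ of positive length. The initial densities are taken from
$$\mathcal O_*:=\{m_0\in\mathcal O:\ \lambda\le m_0\le\Lambda\},$$
and they are extended by $1$ to $\mathbb R^n$. Unless stated otherwise, constants $c,C>0$ depend only on these parameters and on $\Omega,\Omega',T$. They do not depend on $m_0$, on the number $K$ of experiments or on the noise level $\delta$.

A function is in $C^s$ if it has $\lceil s\rceil-1$ derivatives and the last one is Hölder continuous with exponent $s+1-\lceil s\rceil$. Thus $s=1$ means Lipschitz continuity. For a function $W(x,z)$ we write
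$$\|W\|_I=\sup_{\Omega\times I}|W|,\qquad \|W\|_\infty=\sup_{\Omega'\times[0,R]}|W|.$$
Data are compared in the supremum norm on $\partial Q$, denoted by $\|\cdot\|$.

Let $e^{t\Delta}$ be the heat semigroup of $\mathbb R^n$ and $S_t$ the Neumann heat semigroup of $\Omega'$. The substitution $\varphi=e^{-u/2}$, $\psi=me^{u/2}$ turns the two equations in (1.1) into
$$-\partial_t\varphi-\Delta\varphi=-\tfrac12F(x,m)\varphi,\qquad \partial_t\psi-\Delta\psi=-\tfrac12F(x,m)\psi,\qquad m=\varphi\psi .$$
With the side conditions, their integral form is
$$
\begin{aligned}
\varphi(t)&=S_{T-t}\,e^{-G(\cdot,m(T))/2}-\tfrac12\int_t^TS_{r-t}[F(\cdot,m)\varphi](r)\,dr,\\
\psi(t)&=S_t\big[m_0/\varphi(0)\big]-\tfrac12\int_0^tS_{t-r}[F(\cdot,m)\psi](r)\,dr.
\end{aligned}\tag{2.1}
$$

### 2.2. Admissible equilibria and admissible classes

**Definition 2.1.** An *admissible equilibrium* is a pair $(u,m)$ with $|u|\le R$ and $0\le m\le R$ for which (2.1) holds.

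**Definition 2.2.** All costs below are real for real $z$ and satisfy $F(x,1)=0$.

1. $\mathcal F_s(M)$ consists of the costs with $\|F(\cdot,z)\|_{C^\alpha(\overline{\Omega'})}\le M$ for $z\in[0,R]$ and $\|F(x,\cdot)\|_{C^s([0,R])}\le M$ for $x\in\Omega'$.
2. $\mathcal A$ is the class of [17]: the map $z\mapsto F(\cdot,z)$ is entire with values in $C^\alpha$, and $\inf_x\partial_zF(x,1)>0$.
3. $\mathcal A(M)$ consists of the $F\in\mathcal A$ with $\|F(\cdot,z)\|_{C^\alpha}\le M$ for complex $|z|\le2R$.
4. $\mathcal A_0$ consists of the $F\in\mathcal A$ with $0<\partial_zF\le\kappa_0$ on $\Omega'\times\mathbb R$, where $\kappa_0$ is the constant of Lemma 3.2.

By Cauchy's estimates, $\mathcal A(M)\subset\mathcal F_s(C_sM)$ for every $s$.

**Remark 2.3.** Costs in $\mathcal A_0$ are strictly monotone. For them and $G=0$, Lemma 3.2 gives exactly one admissible equilibrium for every $m_0\in\mathcal O_*$, so $\mathcal N_F$ is well defined on $\mathcal O_*$. For arbitrary bounded continuous $F$ and $G$, Schauder's theorem applied to (2.1) gives an admissible equilibrium once $R$ is large. We do not use this standard fact.

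### 2.3. Main results

Define $\beta$, $\theta$, $\theta_0$ and $\omega_K$ by
$$\frac1\beta=\frac1\alpha+\frac1{ns},\qquad\theta=\frac\beta{\beta+2},\qquad\theta_0=\frac\alpha{\alpha+2},\qquad \omega_K(\delta)=\delta^{\theta_0}+\big(K^{-2/n}\delta\big)^\theta .$$
Note that $\theta<\theta_0$. The first theorem limits what any choice of $\mathcal H\subset\mathcal O_*$ can achieve.

**Theorem 2.4.** *Let $G=0$ and $0<\delta<1$.*

*(a) There are $F_1,F_2\in\mathcal A_0\cap\mathcal A(M)\cap\mathcal F_s(M)$ such that*
$$\sup_{m_0\in\mathcal O_*}\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|\le\delta,\qquad\|F_1-F_2\|_I\ge c\,\delta^{\theta_0}.$$

*(b) For every $K\ge1$ and every nonempty $\mathcal H\subset\mathcal O_*$ with at most $K$ elements, there are $F_1,F_2\in\mathcal A_0\cap\mathcal F_s(M)$ such that*
$$\max_{m_0\in\mathcal H}\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|\le\delta,\qquad\|F_1-F_2\|_I\ge c\,\omega_K(\delta).$$

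The second theorem shows that these exponents are sharp. It requires neither analyticity nor monotonicity, and the terminal cost may be unknown.

**Theorem 2.5.** *For every $K\ge1$ there is an explicit set $\mathcal H_K\subset\mathcal O_*$ with at most $K$ elements, independent of $\alpha,s,M,R,I,T$, with the following property. Let $F_1,F_2\in\mathcal F_s(M)$ and $0<\delta<1$. Suppose that for each $m_0\in\mathcal H_K$ there are admissible equilibria $(u_j,m_j)$ for the costs $F_j$, $j=1,2$, with any terminal costs, such that*
$$\sup_{x\in\Omega}|u_1(x,0)-u_2(x,0)|\le\delta .$$
*Then*
$$\|F_1-F_2\|_I\le C\,\omega_K(\delta)\exp\big(C|\log\delta|^{3/4}\big).\tag{2.2}$$
*In particular, if $u_1(\cdot,0)=u_2(\cdot,0)$ in $\Omega$ for the single density in $\mathcal H_1$, then $F_1=F_2$ in $\Omega\times[\lambda,\Lambda]$.*

The densities in $\mathcal H_K$ are very discontinuous. The third theorem shows that this is necessary.

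**Theorem 2.6.** *Let $G=0$, and let $\mathcal H\subset\mathcal O_*$ be a nonempty finite set whose elements are all continuous at some common interior point of $\Omega$. Then there are no $C,\mu>0$ such that*
$$\|F_1-F_2\|_I\le C\max_{m_0\in\mathcal H}\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|^{\mu}\quad\text{for all }F_1,F_2\in\mathcal A_0\cap\mathcal A(M).$$

**Remark 2.7.** We have $\theta\to\theta_0$ as $s\to\infty$. Hence on the holomorphic class $\mathcal A(M)$ the single density in $\mathcal H_1$ gives every Hölder exponent below $\theta_0$, while all densities in $\mathcal O_*$ together give none above $\theta_0$. On $\mathcal F_s(M)$ the critical exponent for a fixed number of experiments is $\theta$. The rate $\omega_K(\delta)$ improves with $K$ until $K\approx\delta^{-\theta_0/s}$, and not beyond.

**Remark 2.8.** The lower bounds are proved for $G=0$, which is allowed in [17]. In Theorems 2.4(b) and 2.6 the set $\mathcal H$ is chosen before the data are seen. We do not know whether the subpolynomial factor in (2.2) can be removed.

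## 3. Auxiliary results on the forward problem

We use the following standard facts about the heat equation [2, 12], together with their time-reversed versions. Write $|y|_\infty=\max_i|y_i|$, and let $e_1$ be the first coordinate vector.

**(H1)** We have $\|\partial_x^je^{t\Delta}v\|_{L^\infty}\le C_jt^{-j/2}\|v\|_{L^\infty}$. For one partial derivative the constant is $\pi^{-1/2}$. The heat kernel has mass at most $2ne^{-\varrho^2/4t}$ in $\{|y|_\infty\ge\varrho\}$.

**(H2)** Let $\mathsf B$ be a linear combination of translations with $\|\mathsf Bv\|_{L^\infty}\le b\|\partial_{x_1}v\|_{L^\infty}$. Since $\mathsf B^qe^{t\Delta}=(\mathsf Be^{t\Delta/q})^q$, (H1) gives
$$\|\mathsf B^qe^{t\Delta}\|_{L^\infty\to L^\infty}\le\big(qb^2/\pi t\big)^{q/2}.$$

**(H3)** Let $v$ and $f=(\partial_t-\Delta)v$ be bounded, and let $\chi$ be smooth with compact support in $\Omega'\times[0,T]$. Then
$$(\chi v)(t)=e^{t\Delta}(\chi v)(0)+\int_0^te^{(t-r)\Delta}\big[\chi f+(\partial_t\chi+\Delta\chi)v-2\operatorname{div}(v\nabla\chi)\big](r)\,dr .$$
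The integral is $O(\sqrt t)$ and is $\frac14$-Hölder continuous in $(x,t)$. Both constants are at most $C_\chi\sup_{\operatorname{supp}\chi}(|v|+|f|)$.

**(H4)** Let $(\partial_t-\Delta)v=f$ in $B_\varrho(x)\times(t-\varrho^2,t]$. In the corresponding cylinder of radius $\varrho/2$, both $|\nabla v|$ and the $\frac12$-Hölder constant of $v$ in time are at most $C(\varrho^{-1}\sup|v|+\varrho\sup|f|)$.

Fix a compact neighbourhood $\Omega_1$ of $\Omega$ in $\Omega'$, and $\chi_1\in C_c^\infty(\Omega')$ with $\chi_1=1$ on $\Omega_1$.

**Lemma 3.1.** *Let $(u,m)$ be an admissible equilibrium for $F\in\mathcal F_s(M)$ and $m_0\in\mathcal O_*$. On $\operatorname{supp}\chi_1\times[0,T/2]$ the function $\varphi$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$, with constant $C$. Moreover,*
$$|m(x,t)-e^{t\Delta}m_0(x)|\le C\sqrt t\qquad\text{in }\Omega_1\times(0,T/2].$$

*Proof.* The functions $\varphi$, $1/\varphi$, $\psi$ and $F(\cdot,m)$ are bounded by $C$, so the first claim follows from (H4). By (H3), for $x\in\Omega_1$,
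$$m(x,t)=\varphi(x,t)\,e^{t\Delta}\big[\chi_1m_0/\varphi(0)\big](x)+O(\sqrt t).$$
By the first claim, $\varphi(x,t)\chi_1(y)/\varphi(y,0)=1+O(|x-y|+\sqrt t)$. Integrating against the heat kernel completes the proof. ∎

**Lemma 3.2.** *Let $G=0$. There is $\kappa_0>0$ with the following property. If $F$ is continuous, $F(x,1)=0$ and $F$ is $\kappa_0$-Lipschitz in $z\in\mathbb R$, then each $m_0\in\mathcal O_*$ has exactly one admissible equilibrium. For two such costs and the same $m_0$, put*
$$W=F_1-F_2,\qquad\Phi=\varphi_1-\varphi_2,\qquad\Psi=\psi_1-\psi_2 .$$
*Then, with suprema over $\Omega'\times[0,T]$,*
$$
\begin{aligned}
\sup(|\Phi|+|\Psi|)&\le C\sup\Big|\int_t^TS_{r-t}[W(\cdot,m_2)\varphi_2](r)\,dr\Big|+C\sup\Big|\int_0^tS_{t-r}[W(\cdot,m_2)\psi_2](r)\,dr\Big|\\
&\le C\|W\|_\infty .
\end{aligned}\tag{3.1}
$$

*Proof.* Let $X$ be the set of pairs with $|\varphi-1|\le\frac12$ and $|\psi|\le3\Lambda$, with the supremum norm. Define $\mathscr K_F(\varphi,\psi)=(\tilde\varphi,\tilde\psi)$ by the right-hand sides of (2.1), with $m=\varphi\psi$ and with $m_0/\tilde\varphi(0)$ in place of $m_0/\varphi(0)$.

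On $X$ the expressions $F(\cdot,\varphi\psi)\varphi$ and $F(\cdot,\varphi\psi)\psi$ have size and Lipschitz constant at most $C\kappa_0$. Also $S_t$ does not increase the supremum norm. So for small $\kappa_0$ the map $\mathscr K_F$ is a $\frac12$-contraction of $X$ into itself.

At its fixed point, $\psi$ solves a linear heat equation with bounded potential and nonnegative initial value. Hence $\psi\ge0$, and the fixed point is admissible because $R\ge5\Lambda$. Conversely, an admissible equilibrium has $|F(\cdot,m)|\le\kappa_0R$. For small $\kappa_0$ it therefore lies in $X$, by the maximum principle.

Finally, the distance between the two fixed points is at most twice the norm of $(\mathscr K_{F_1}-\mathscr K_{F_2})(\varphi_2,\psi_2)$. This gives (3.1). ∎

In the setting of Lemma 3.2, subtracting the equations gives
$$
\begin{gathered}
|(\partial_t+\Delta)\Phi|+|(\partial_t-\Delta)\Psi|\le C\big(|\Phi|+|\Psi|+|W(x,m_2)|\big),\\
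\Phi(\cdot,T)=0,\qquad|\Psi(\cdot,0)|\le4\Lambda|\Phi(\cdot,0)| .
\end{gathered}\tag{3.2}
$$
Since $u=-2\log\varphi$ and $m=\varphi\psi$, we also have
$$\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|\le C\sup_\Omega\big(|\Phi(\cdot,0)|+|\Psi(\cdot,T)|\big)+C\sup_\Sigma\big(|\Phi|+|\Psi|\big).\tag{3.3}$$

## 4. A-priori estimates and construction of the probing densities

### 4.1. Equilibria that agree on a grid

**Lemma 4.1.** *Let $W,\Phi,\Psi$ be as in Lemma 3.2, and let $\ell,r>0$.*

*(a) If $\Phi(\cdot,0)$ and $\Psi(\cdot,T)$ vanish on $\ell\mathbb Z^n\cap\Omega'$, then both are bounded by $C\ell^2\|W\|_\infty$ in $\Omega$.*

*(b) Let $Z\subset U\subset\Omega'\times[0,T]$, with $Z$ compact and $U$ relatively open, and put $\sigma=\sup_U|W(x,m_2)|$. If $\Phi$ and $\Psi$ vanish on $r\mathbb Z^{n+1}\cap(\Omega'\times(0,T))$, then for every integer $A\ge1$*
$$\sup_Z(|\Phi|+|\Psi|)\le C_{A,Z,U}\big(\sigma+r^A\|W\|_\infty\big).$$

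*Proof.* By (3.1) we may assume that $\ell$ and $r$ are small.

(a) Take a cutoff $\chi$ that equals $1$ on $\Omega_1\times\{T\}$ and vanishes for $t\le T/2$. By (3.1), (3.2) and (H4), the function $w=(\partial_t-\Delta)(\chi\Psi)$ is bounded by $C\|W\|_\infty$. In $\Omega_1$,
$$\Psi(T)=\int_0^{\ell^2}e^{t\Delta}w(T-t)\,dt+\int_{\ell^2}^Te^{t\Delta}w(T-t)\,dt .$$
The first term is $O(\ell^2\|W\|_\infty)$. By (H1), the third derivatives of the second are $O(\ell^{-1}\|W\|_\infty)$.

Thus, on a grid cube of side $2\ell$ that meets $\Omega$, the function $\Psi(T)$ is within $C\ell^2\|W\|_\infty$ of a quadratic polynomial. This polynomial is $O(\ell^2\|W\|_\infty)$ at the $3^n$ nodes of the cube, and hence on the whole cube. The same argument applies to $\Phi(0)$.

(b) For $0\le j\le16A$, let $Z_j$ be the set of points of $\mathbb R^n\times[0,T]$ within distance $jd$ of $Z$. Choose $d>0$ so that $Z_{16A}\subset U$, and put $\mu_j=\sup_{Z_j}(|\Phi|+|\Psi|)$. Each point of $Z_j$ is within $Cr$ of a grid point in $Z_{j+1}$.

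Take a cutoff $\chi$ equal to $1$ on $Z_{j+3}$ and supported in $Z_{j+4}$. By (3.2) and (H3), $\chi\Phi$ is $\frac14$-Hölder with constant $C(\mu_{j+4}+\sigma)$. Hence
$$|\Phi|\le\eta:=Cr^{1/4}(\mu_{j+4}+\sigma)\quad\text{on }Z_{j+2}.$$

Next take $\chi$ equal to $1$ on $Z_{j+1}$ and supported in $Z_{j+2}$. By (3.2), $e^{t\Delta}(\chi\Psi)(0)=O(\eta)$. By (H3), the remainder $\chi\Psi-e^{t\Delta}(\chi\Psi)(0)$ is $\frac14$-Hölder with constant $C(\mu_{j+4}+\sigma)$. It is $O(\eta)$ at the grid points in $Z_{j+1}$, and therefore on $Z_j$.

We conclude that $\mu_j\le Cr^{1/4}(\mu_{j+4}+\sigma)$. Apply this $4A$ times and bound $\mu_{16A}$ by (3.1). ∎

### 4.2. The response to a laminate

For $\ell>0$ define
$$\mathsf Dv(x)=\tfrac12\big(v(x)-v(x+\ell e_1)\big).$$
This operator has norm $1$ on $L^\infty$. A high power of it isolates the contribution of short times to $\varphi(\cdot,0)$.

**Lemma 4.2.** *Let $(u,m)$ be as in Lemma 3.1. Let $N\ge3\log(1/\ell)$ be a positive integer, with $N\ell$ sufficiently small, and put $\tau=N\ell^2$. For $x_0\in\Omega$ and $x=x_0+y\ell e_1$ with $0\le y\le1$,*
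$$\Big|\frac{2\,\mathsf D^N\varphi(x,0)}{\varphi(x_0,0)}+\int_0^\tau\mathsf D^Ne^{t\Delta}\big[F(x_0,e^{t\Delta}m_0)\big](x)\,dt\Big|\le CN^2\ell^{2+\alpha}.$$

*Proof.* Duhamel's formula gives
$$\chi_1\varphi(0)=e^{\tau\Delta}\big(\chi_1\varphi(\tau)\big)+\int_0^\tau e^{t\Delta}w(t)\,dt,\qquad w=-\tfrac12\chi_1F(\cdot,m)\varphi-2\nabla\chi_1\cdot\nabla\varphi-\varphi\Delta\chi_1 .$$
By (H2) with $b=\ell/2$, the operator $\mathsf D^Ne^{\tau\Delta}$ has norm at most $(4\pi)^{-N/2}\le e^{-N}\le\ell^3$. By Lemma 3.1, $w$ is bounded, and for $|x'-x_0|_\infty\le4N\ell$ and $t\le\tau$ we have
$$w(x',t)=-\tfrac12\varphi(x_0,0)\,F\big(x_0,e^{t\Delta}m_0(x')\big)+O\big((N\ell)^\alpha\big).$$
At $x$, the operator $\mathsf D^N$ involves only points within $2N\ell$ of $x_0$. By (H1), the region $|x'-x_0|_\infty>4N\ell$ therefore has weight at most $2ne^{-N}$ in $\mathsf D^Ne^{t\Delta}$. The total error is $O(\ell^3+\tau(N\ell)^\alpha)$, which proves the lemma. ∎

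We now study the model problem for an infinite laminate. Let $g(y)=(-1)^{\lfloor y\rfloor}$ and $\gamma(\cdot,t)=e^{t\partial_y^2}g$. Then $\gamma$ is odd in $y$ and $\gamma(y+1,t)=-\gamma(y,t)$. On odd $2$-periodic functions, $e^{t\partial_y^2}$ acts as the Dirichlet heat semigroup $P_t$ of $(0,1)$, whose norm on $L^\infty$ is at most $Ce^{-t}$.

For an interval $J=[z-a,z+a]$ and $f\in C(J)$, define
$$f_J(r)=\tfrac12\big(f(z+ar)-f(z-ar)\big),\qquad V_Jf=\int_0^\infty P_t\big[f_J(\gamma(\cdot,t))\big]\,dt .$$
The map $V_J$ is linear, and
$$\|V_Jf\|_{L^\infty(0,1)}\le C\sup_J|f|.\tag{4.1}$$
The *dyadic subintervals of level $j$* of an interval are the $2^j$ closed pieces obtained by $j$ bisections.

**Lemma 4.3.** *Let $I_0\subset[0,R]$ be a compact interval containing $1$. Suppose that $f(1)=0$ and $\|f\|_{C^s(I_0)}\le2M$. Then for every integer $L\ge1$,*
$$\sup_{I_0}|f|\le C\Big(L^2\max_J\|V_Jf\|_{L^\infty(0,1)}+2^{-Ls}\Big),$$
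*where $J$ runs over the dyadic subintervals of $I_0$ of level less than $L$.*

*Proof.* Write $\eta$ for the maximum and $E=\sup_{I_0}|f|$. Let $H_J=\int_0^1f_J(r)\,dr$. This is the Haar coefficient of $f$: the means of $f$ over the two halves of $J$ differ from its mean over $J$ by $\pm H_J$.

Since $g'=2\sum_{i\in\mathbb Z}(-1)^i\delta_i$, where $\delta_i$ is the Dirac mass at $i$, we have
$$\|\partial_t\gamma(t)\|_{L^1(0,1)}\le Ct^{-1/2},\qquad\|\partial_t^2\gamma(t)\|_{L^1(0,1)}\le Ct^{-3/2}.$$
For $0<y<1$, $\gamma(y,t)$ goes from $1$ to $0$ as $t$ goes from $0$ to $\infty$. Let $\langle\cdot,\cdot\rangle$ be the $L^2(0,1)$ pairing. The chain rule gives
$$H_J=-\int_0^\infty\big\langle\partial_t\gamma(t),f_J(\gamma(t))\big\rangle\,dt .$$
For $\sigma>0$, the symmetry of $P_t$ gives
$$-\big\langle\partial_t\gamma(\sigma),V_Jf\big\rangle=-\int_0^\infty\big\langle\partial_t\gamma(t+\sigma),f_J(\gamma(t))\big\rangle\,dt .$$
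The two right-hand sides differ by at most $CE\int_0^\infty\min(t^{-1/2},\sigma t^{-3/2})\,dt\le CE\sigma^{1/2}$. Hence
$$|H_J|\le C\big(\sigma^{-1/2}\eta+\sigma^{1/2}E\big).\tag{4.2}$$

Let $\bar f$ be the mean of $f$ over $I_0$. The mean of $f-\bar f$ over any interval of level $L$ is at most $L\max_J|H_J|$ in modulus. We may assume that $2^L\ge\lceil s\rceil$, since otherwise the lemma is trivial.

On a union of $\lceil s\rceil$ consecutive intervals of level $L$, the function $f-\bar f$ is within $C2^{-Ls}$ of a polynomial of degree less than $\lceil s\rceil$. Such a polynomial is bounded there by a constant times the largest modulus of its $\lceil s\rceil$ means. Indeed, if these means vanish then it has $\lceil s\rceil$ zeros, and the constant is invariant under scaling. Since $f(1)=0$, we obtain
$$E\le2\sup_{I_0}|f-\bar f|\le C\big(L\max_J|H_J|+2^{-Ls}\big).$$
Insert (4.2) with $\sigma^{1/2}=c/L$, where $c$ is small, and absorb the term containing $E$. ∎

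### 4.3. Construction of the probing densities

For $k\ge k_1$ put
$$\ell_k=2^{-k^4},\qquad N_k=3k^4,\qquad\rho_k=12N_k\ell_k,\qquad t_k=2^{8k^2}\ell_k^2,\qquad I_k=[\lambda+2^{-k},\Lambda-2^{-k}].$$
Here $k_1\ge20$ is fixed so that $1\in I_{k_1-1}$ and $\Lambda2^{-k^2}\le2^{-k}$ for $k\ge k_1$. We have $t_{k+1}\le\ell_k^2\le t_k\le\ell_k$.

A *cell of generation $k$* is a cube in $\Omega$ of side $\rho_k$, labelled by a dyadic subinterval $J=[z-a,z+a]$ of $I_k$. If its centre is $x_0$, its *laminate* is the function
$$x\mapsto z+a\,g\big((x-x_0)\cdot e_1/\ell_k\big).$$

**Proposition 4.4.** *For every $K\ge1$ there is a family $\mathcal H_K\subset\mathcal O_*$ of at most $K$ densities. Each $m_0\in\mathcal H_K$ comes with cells of the generations $k\ge k_1$ and with functions $m^{(k)}$, and the following hold.*

*(i) $m^{(k)}$ maps $\mathbb R^n$ into $I_k$, and on each cell of generation $k$ it equals the laminate of that cell.*

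*(ii) $\|e^{t\Delta}(m_0-m^{(k)})\|_{L^\infty}\le2\Lambda\ell_{k+1}$ for $t\ge t_{k+1}$.*

*(iii) Let $J$ be a dyadic subinterval of $I_k$ of level $j<2^k$, and suppose that $h=2^{4k^2}\ell_k(1+2^j/K)^{1/n}$ is small enough in terms of $\Omega$. Then for every $x\in\Omega$, some $m_0\in\mathcal H_K$ has a cell of generation $k$ with label $J$ whose centre is within $Ch$ of $x$.*

*Proof.* Put $q_k=k^2$, $p_k=4^{k^2}$ and $d_k=8^{k^2}\ell_k$, so that $(q_kp_k+1)\rho_k\le d_k$. The *blocks* of generation $k$ are the cubes $d_ki+[0,d_k)^n$, $i\in\mathbb Z^n$, that are contained in $\Omega$. The cell of such a block is its corner $d_ki+[0,\rho_k)^n$.

*Labels.* Let $b=\lfloor\log_2K\rfloor$. We build one density for each binary word $\iota$ of length $b$.

For $i\in\mathbb Z^n$, form an infinite binary word $w(i)$ by listing the lowest $2$-adic digits of $i_1,\dots,i_n$, then their next digits, and so on. The first $k$ letters of $w(i)$ encode a level $j<2^k$. Delete these letters and put $\iota$ in front of what remains. The first $j$ letters of the resulting word select a dyadic subinterval of $I_k$ of level $j$. This is the label of the cell.

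To obtain a prescribed label of level $j$, it suffices to choose $\iota$ suitably and to prescribe the first $k+(j-b)_+$ letters of $w(i)$. These letters take the prescribed values on a whole coset of $2^{\lceil(k+(j-b)_+)/n\rceil}\mathbb Z^n$. The corresponding cubes form a lattice of spacing at most $h$. The interior ball condition for $\Omega$ now gives (iii).

*Insertion.* Start from $m^{(k_1-1)}=1$. Given $m^{(k-1)}$, let $v_k$ equal the laminate minus $m^{(k-1)}$ on each cell of generation $k$, and $0$ elsewhere. Then $|v_k|\le\Lambda$. Set
$$\mathsf T_kv(x)=\frac1{p_k}\sum_{j=1}^{p_k}v(x-j\rho_ke_1),\qquad m^{(k)}=m^{(k-1)}+(\mathrm{Id}-\mathsf T_k)^{q_k}v_k .$$
The translates of a cell by $j\rho_ke_1$, $0\le j\le q_kp_k$, are disjoint and lie in its block. Hence, for $1\le j\le q_k$, the function $\mathsf T_k^jv_k$ vanishes on the cells and outside $\Omega$, and it is bounded by $\Lambda/p_k$.

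Consequently $m^{(k)}$ equals the laminates on the cells. Elsewhere it differs from $m^{(k-1)}$ by at most $2^{q_k}\Lambda/p_k\le2^{-k}$. Since $I_{k-1}+[-2^{-k},2^{-k}]=I_k$, this proves (i).

*The limit.* The increments $m^{(k)}-m^{(k-1)}$ are supported in $\Omega$ and have integral zero. Their $L^1$ norms are at most $\Lambda\rho_k/d_k+2^{-k}$, which is summable. So $m^{(k)}$ converges in $L^1(\Omega')$ to some $m_0\in\mathcal O_*$. By (H2), for $t\ge t_k$,
$$\|e^{t\Delta}(m^{(k)}-m^{(k-1)})\|_{L^\infty}\le\Lambda\Big(\frac{q_kp_k^2\rho_k^2}{\pi t}\Big)^{q_k/2}\le\Lambda\Big(\frac{d_k^2}{t_k}\Big)^{k^2/2}=\Lambda\ell_k .$$
Summing over the later generations gives (ii). ∎

## 5. Proofs of the main theorems

The lower bounds are obtained by perturbing the cost
$$F_*(x,z)=\kappa(z-1).$$
Here $0<\kappa\le\kappa_0/2$ is so small that $F_*\in\mathcal A(M/2)\cap\mathcal F_s(M/2)$.

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from a sphere centred at $0$ in a $d$-dimensional real normed space to $\mathbb R^{d'}$, $d'<d$, has a zero. Given $W$, we take
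$$F_1=F_*+W/2,\qquad F_2=F_*-W/2.\tag{5.1}$$
The point values of $\Phi$ and $\Psi$ are then odd functions of $W$, because changing the sign of $W$ exchanges the two costs. They are continuous in $W$ by (3.1).

A *bump* on a box is a rescaled tensor product of copies of one fixed function in $C_c^\infty((0,1))$ with supremum norm $1$.

### 5.1. Proof of Theorem 2.4

Fix a closed cube $B$ in the interior of $\Omega$.

**Step I. Proof of (a).** Let $x_0$ be the centre of $B$, and take a smooth $\chi$ supported in $B$ with $\chi(x_0)=1$. For $0<h\le1$ put
$$W(x,z)=c_1h^\alpha\chi(x)\,e_h(x)\,(z-1),\qquad e_h(x)=\cos\big((x-x_0)\cdot e_1/h\big).$$
In this step we take $F_2=F_*$ and $F_1=F_*+W$. For small $c_1$, both costs lie in $\mathcal A_0\cap\mathcal A(M)\cap\mathcal F_s(M)$, and $\|W\|_I\ge ch^\alpha$.

On compact subsets of $\Omega'$, uniformly in $m_0\in\mathcal O_*$, we have
$$|\partial_x^j\varphi_2(x,t)|+|\partial_x^j\psi_2(x,t)|\le Ct^{-j/2},\qquad0\le j\le4.\tag{5.2}$$
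This follows by induction on $j$. The right-hand sides of the equations for $\varphi_2,\psi_2$ are polynomials in $(\varphi_2,\psi_2)$. Differentiate the equations $j$ times and apply (H4) with $\varrho=c\sqrt t$, after extending $\varphi_2-1$ by zero beyond $T$.

The kernel $\Gamma_t(x,y)$ of $S_t$ is nonnegative, has integral $1$ in $y$ and solves the heat equation in $(y,t)$. By the interior estimates in [2, §2.3], for $y\in B$ the quantity $|\partial_y^j\Gamma_t(x,y)|$ is at most $C\varrho^{-j-n-2}$ times the integral of $\Gamma$ over a cylinder of radius $\varrho=c\sqrt t$ at $(y,t)$. Integrating in $y$ gives
$$\int_B|\partial_y^j\Gamma_t(x,y)|\,dy\le Ct^{-j/2},\qquad x\in\Omega'.\tag{5.3}$$

Let $H$ be either $\chi(m_2-1)\varphi_2$ or $\chi(m_2-1)\psi_2$. Four integrations by parts in $y_1$, together with (5.2) and (5.3), give
$$\big|S_t[e_hH(r)]\big|\le C\min\{1,\;h^4(t^{-2}+r^{-2})\}.$$
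Moreover,
$$\int_0^T\min\{1,\;h^4(|t-r|^{-2}+r^{-2})\}\,dr\le Ch^2 .$$
By (3.1) and (3.3), the data differ by at most $Ch^{2+\alpha}$ for every $m_0\in\mathcal O_*$. The choice $h=c\delta^{1/(2+\alpha)}$ proves (a).

**Step II. A pair adapted to $\mathcal H$.** Fix a closed interval $I'\subset I\setminus\{1\}$ of positive length. For small $\varepsilon>0$, pack $B\times I'$ with disjoint boxes of side $\varepsilon^{1/\alpha}$ in $x$ and $\varepsilon^{1/s}$ in $z$. Let $\mathcal V$ be the span of their bumps. Then
$$\dim\mathcal V\ge c\,\varepsilon^{-n/\alpha-1/s}=c\,\varepsilon^{-n/\beta}.$$
On the sphere $\{W\in\mathcal V:\|W\|_\infty=c_1\varepsilon\}$, the $C^\alpha$ norms in $x$ and the $C^s$ norms in $z$ are at most $Cc_1$. Fix $c_1$ so that every such $W$ lies in $\mathcal F_s(M/2)$ and satisfies $|\partial_zW|\le\kappa$. Lemma 3.2 then applies to the costs (5.1).

Put $\ell=C_2K^{1/n}\varepsilon^{1/\beta}$ and suppose first that $\ell\le1$. For each $m_0\in\mathcal H$, impose the vanishing conditions of Lemma 4.1(a), and those of Lemma 4.1(b) with $r=\sqrt\ell$. The total number of scalar conditions is at most
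$$CK\big(\ell^{-n}+\ell^{-(n+1)/2}\big)\le CC_2^{-n}\varepsilon^{-n/\beta}.$$
For large $C_2$ this is less than $\dim\mathcal V$. By the Borsuk–Ulam theorem, some $W$ on the sphere satisfies all the conditions.

Apply Lemma 4.1(b) with $Z=\Sigma$, $U=(\Omega'\setminus B)\times[0,T]$ and $A=4$. Here $\sigma=0$. Together with Lemma 4.1(a) and (3.3), this gives
$$\max_{m_0\in\mathcal H}\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|\le C\varepsilon\ell^2\le CK^{2/n}\varepsilon^{1/\theta}.\tag{5.4}$$
If $\ell>1$, then (5.4) holds for every $W$ on the sphere, by (3.1).

Now choose $\varepsilon=c(K^{-2/n}\delta)^\theta$, with $c$ so small that the right-hand side of (5.4) is at most $\delta/2$. We have $\|W\|_I=c_1\varepsilon$.

**Step III. Holomorphic costs.** Let $\widetilde W$ be the convolution of $W$ in $z$ with a narrow Gaussian. Replace $W$ by $\widetilde W(x,z)-\widetilde W(x,1)$. The new function is entire in $z$, lies in $\mathcal F_s(M)$, and its $z$-derivative is still bounded by $\kappa$ on the real line. Hence the costs (5.1) lie in $\mathcal A_0\cap\mathcal F_s(M)$.

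The new function tends uniformly to the old one as the Gaussian narrows. By (3.1), for a narrow enough Gaussian the data differ by at most $\delta$, while the costs differ by at least $c(K^{-2/n}\delta)^\theta$. Either this pair or the pair from (a) proves (b). ∎

### 5.2. Proof of Theorem 2.5

Let $\mathcal H_K$ be given by Proposition 4.4, and put
$$W=F_1-F_2,\qquad E_k=\sup_{\Omega\times I_k}|W|,\qquad Y_k=\sum_{j\ge k}t_jE_j .$$
The sequence $E_k$ is nondecreasing and bounded by $2M$. In Steps I and II, $k$ exceeds a threshold independent of $K$ and $\delta$. We write $\ell=\ell_k$, $N=N_k$ and $\tau=N\ell^2$.

**Step I. One cell.** Consider a cell of generation $k$ of some $m_0\in\mathcal H_K$, with centre $x_0$ and label $J=[z-a,z+a]$. Put $f=W(x_0,\cdot)$ and $x=x_0+y\ell e_1$, $0\le y\le1$. Apply Lemma 4.2 to both equilibria and subtract. All the points at which $\varphi_j(\cdot,0)$ is evaluated lie in the cell, and hence in $\Omega$. Therefore
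$$\Big|\int_0^\tau\mathsf D^Ne^{t\Delta}\big[f(e^{t\Delta}m_0)\big](x)\,dt\Big|\le C\big(\delta+N^2\ell^{2+\alpha}\big).\tag{5.5}$$

We replace $e^{t\Delta}m_0$ in (5.5) by the heat flow of the infinite laminate,
$$\bar m(x',t)=z+a\,\gamma\big((x'-x_0)\cdot e_1/\ell,\;t/\ell^2\big).$$

First let $t_{k+1}\le t\le\tau$. The cell has half-side $6N\ell$. For $|x'-x_0|_\infty\le4N\ell$, Proposition 4.4(i), (ii) and (H1) give
$$|e^{t\Delta}m_0(x')-\bar m(x',t)|\le2\Lambda\ell_{k+1}+2n\Lambda e^{-N}\le C\ell .$$
The remaining points $x'$ have weight at most $2ne^{-N}$, and $f$ is Lipschitz. So the integrand in (5.5) changes by at most $C\ell$.

Next let $t_{j+1}\le t\le t_j$ with $j>k$. By (i) and (ii), all values of $e^{t\Delta}m_0$ are within $2\Lambda\ell_{j+1}$ of $I_j$. The values of $\bar m$ lie in $I_k\subset I_j$. So the integrand changes by at most $2E_j+C\ell$.

Altogether the integral changes by at most $C\tau\ell+2Y_{k+1}$.

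Now $\gamma$ changes sign under a unit shift and $f_J$ is odd. Hence $\mathsf D[f(\bar m)]=f_J(\gamma)$ and $\mathsf D[f_J(\gamma)]=f_J(\gamma)$, where $\gamma$ has the same arguments as in $\bar m$. After rescaling,
$$\int_0^\tau\mathsf D^Ne^{t\Delta}[f(\bar m)](x)\,dt=\ell^2\int_0^NP_t\big[f_J(\gamma(\cdot,t))\big](y)\,dt=\ell^2\big(V_Jf(y)+O(e^{-N})\big).$$
We conclude that
$$\|V_JW(x_0,\cdot)\|_{L^\infty(0,1)}\le C\Big(\frac{\delta+Y_{k+1}}{\ell^2}+N^2\ell^\alpha\Big).\tag{5.6}$$

**Step II. One generation.** For $r>0$ define
$$\varepsilon(r)=r^\alpha+(K^{-1/n}r)^\beta .$$
Write $\varepsilon=\varepsilon(\ell)$ and $L=\lceil s^{-1}\log_2(1/\varepsilon)\rceil$. Since $\ell\le\varepsilon\le2\ell^\beta$, we have $1\le L\le k^4<2^k$. Also $2^{-Ls}\le\varepsilon$ and $2^L\le2\varepsilon^{-1/s}$. By the definition of $\beta$,
$$\ell\,(1+2^L/K)^{1/n}\le\ell+2K^{-1/n}\ell\,\varepsilon^{-1/(ns)}\le\varepsilon^{1/\alpha}+2\varepsilon^{1/\beta-1/(ns)}=3\varepsilon^{1/\alpha}.$$
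Moreover, $2^{4k^2}\varepsilon^{1/\alpha}\to0$ as $k\to\infty$, uniformly in $K$.

Let $x\in\Omega$, and let $J$ be a dyadic subinterval of $I_k$ of level less than $L$. By Proposition 4.4(iii), there is a cell with label $J$ whose centre $x_0$ is within $C2^{4k^2}\varepsilon^{1/\alpha}$ of $x$. Then
$$|W(x,\cdot)-W(x_0,\cdot)|\le C2^{4k^2}\varepsilon\quad\text{on }J.$$
By (4.1), the bound (5.6) holds for $W(x,\cdot)$ with the extra term $C2^{4k^2}\varepsilon$. Apply Lemma 4.3 on $I_k$ and take the supremum over $x$. Since $L$ and $N$ grow at most polynomially in $k$, for all large $k$ we get
$$E_k\le2^{5k^2}\Big(\frac{\delta+Y_{k+1}}{\ell_k^2}+\varepsilon(\ell_k)\Big).\tag{5.7}$$

**Step III. Induction over the generations.** We may assume that $\delta$ is small, since otherwise (2.2) follows from $|W|\le2M$. Define $r_\delta$ by $r_\delta^2\,\varepsilon(r_\delta)=\delta$. Then
$$r_\delta^{2+\alpha}\le\delta,\qquad(K^{-1/n}r_\delta)^{2+\beta}\le K^{-2/n}\delta .$$
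It follows that $\varepsilon(r_\delta)\le\omega_K(\delta)$ and $\delta\le r_\delta\le\delta^{1/(2+\alpha)}$.

Let $k_0$ be the least $k$ with $\ell_k\le r_\delta$, and let $k_*\ge k_0$ be the least $k$ with $\ell_k\le\delta$. For small $\delta$, uniformly in $K$, we have $I\subset I_{k_0}$ and (5.7) holds for all $k\ge k_0$. For these $k$ we also have $\ell_k^2\varepsilon(\ell_k)\le\delta$. Hence
$$\delta+Y_k=\delta+Y_{k+1}+t_kE_k\le2^{14k^2}(\delta+Y_{k+1}).$$
Since $t_j\le\ell_j$, we have $Y_{k_*}\le4M\delta$. Descending from $k_*$ to $k_0$ gives $Y_{k_0}\le C2^{14k_*^3}\delta$.

Finally, $\ell_{k_0}\ge2^{-4k_0^3}\ell_{k_0-1}\ge2^{-4k_*^3}r_\delta$. Therefore
$$\|W\|_I\le E_{k_0}\le\frac{Y_{k_0}}{\ell_{k_0}^2}\le C2^{22k_*^3}\frac\delta{r_\delta^2}\le C2^{22k_*^3}\omega_K(\delta).$$
Since $k_*\le1+(\log_2(1/\delta))^{1/4}$, this is (2.2).

If the data coincide, then (2.2) holds for every $\delta$ and every $I$. By continuity, $W=0$ in $\Omega\times[\lambda,\Lambda]$. ∎

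**Remark 5.1.** The game enters this proof only through (5.5), and that inequality is preserved under almost everywhere limits in $\mathcal O_*$. So (2.2) also holds if each $m_0\in\mathcal H_K$ is replaced by a sequence of its mollifications converging to it. These are smooth and equal to $1$ near $\partial\Omega'$. Thus countably many of the densities used in [17] give Hölder stability, whereas by Theorem 2.6 finitely many do not.

### 5.3. Proof of Theorem 2.6

Let $x_0$ be the common point of continuity. For $m_0\in\mathcal H$, let $m_*$ denote the equilibrium density for $F_*$. By (2.1), $m_*$ is continuous at $(x_0,0)$ and at $(x_0,T)$.

Let $\mathcal Z\subset[0,R]$ be the finite set consisting of $1$ and of the numbers $m_0(x_0)$ and $m_*(x_0,T)$ for $m_0\in\mathcal H$. Put
$$\Pi(z)=\prod_{z'\in\mathcal Z}\sin\frac{z-z'}{10R},\qquad c_0=\max_I|\Pi| .$$
Then $|\Pi|<\frac12$ for complex $|z|\le2R$, and $0<c_0<\frac12$. On the real line, $|\Pi|\le1$ and $\Pi'$ is bounded.

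Fix an integer $A\ge1$. From now on, constants may depend on $A$ and $\mathcal H$. By continuity, there are a closed cube $B$ centred at $x_0$ in the interior of $\Omega$ and a number $\tau\in(0,T/2)$ such that, for all $m_0\in\mathcal H$,
$$|\Pi(m_*)|\le\tfrac12c_0^A\quad\text{on }B\times\big([0,\tau]\cup[T-\tau,T]\big).\tag{5.8}$$
Let
$$U=(\Omega'\times[0,T])\setminus(B\times[\tau,T-\tau]).$$
This is a relatively open neighbourhood of $\partial Q$.

For a large integer $k$, put $h=c_0^k$. Consider the costs (5.1) with
$$W(x,z)=v(x)\,\Pi(z)^k,\qquad\sup|v|=c_1h^\alpha,$$
where $v$ lies in the span of the bumps on at least $ch^{-n}$ disjoint cubes of side $h$ in $B$. We have $\|v\|_{C^\alpha}\le Cc_1$, and $|\partial_zW|\le Ckh^\alpha$ for real $z$. For small $c_1$ and large $k$, both costs therefore lie in $\mathcal A_0\cap\mathcal A(M)$. Moreover,
$$\|F_1-F_2\|_I=c_1h^\alpha c_0^k=c_1h^{1+\alpha}.$$

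By (3.1), $|m_2-m_*|\le Ch^\alpha$. For large $k$ it follows that $|\Pi(m_2)|\le c_0^A$ on the set in (5.8). Hence
$$\sup_U|W(x,m_2)|\le c_0^{Ak}=h^A .$$

For each $m_0\in\mathcal H$, impose the vanishing conditions of Lemma 4.1(b) with $r=h^{1/3}$. There are at most $Ch^{-(n+1)/3}$ of them, which is less than $ch^{-n}$ for large $k$. By the Borsuk–Ulam theorem, some $v$ satisfies them all. Lemma 4.1(b), with $Z=\partial Q$ and exponent $3A$, and (3.3) now give
$$\max_{m_0\in\mathcal H}\|\mathcal N_{F_1}(m_0)-\mathcal N_{F_2}(m_0)\|\le Ch^A .$$

A Hölder estimate with exponent $\mu$ would imply $h^{1+\alpha}\le Ch^{A\mu}$ as $k\to\infty$. This fails for $A>(1+\alpha)/\mu$. ∎
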